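# Strategic Coalitions with Unverifiable Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies distributed knowledge and coalition know-how under perfect recall when strategies take many steps and a coalition may reach its goal without noticing. Over arbitrary regular epistemic transition systems, axiomatizability depends on one parameter: the number of agents outside a coalition that may pursue such a goal. For any finite set of agents and any upward closed family of such coalitions, the logic is recursively axiomatizable if each of them has at most two outsiders, and is $\Sigma^1_2$-complete otherwise. With at most one outsider it is decidable. Decidability for two outsiders is left open.

## 1 Introduction

A robot patrolling a circular corridor can be sure to pass a certain door without ever learning when it does. Consider an epistemic transition system with three states

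$$w_0\xrightarrow{\ 1\ }w_1\xrightarrow{\ 1\ }w_2\xrightarrow{\ 1\ }w_0 .$$

Instruction 1 moves agent $a$ forward, and instruction 0 keeps her in place. She cannot tell the states apart, and proposition $p$ holds only in $w_2$. Repeating instruction 1 reaches $p$ from any state, so she knows how to achieve $p$ eventually. We write this as $\mathsf H_a(\top\,\mathsf U\,p)$. Yet $\mathsf K_ap$ is false after every history, and hence so is $\mathsf H_a(\top\,\mathsf U\,\mathsf K_ap)$.

#### Unverifiable Goals

Naumov and Tao (2018) axiomatized *one-step* know-how under perfect recall. By their Perfect Recall axiom, a coalition that knows how to achieve something can also achieve knowledge of it. The example shows that this fails for longer strategies. We call a long-term goal of coalition $C$ *verifiable* if its target has the form $\mathsf K_C\psi$, and ask whether a complete logical system can still exist when other targets are allowed.

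#### Universal Principles

Unverifiable goals create a new interplay between knowledge and action. If coalitions $D_1,\dots,D_n$ all contain a nonempty coalition $C$, then the following formula is valid, where $\mathsf X$ means "after one step":

$$\mathsf H_C(\varphi\,\mathsf U\,\psi)\wedge \mathsf K_{D_1}\cdots\mathsf K_{D_n}\neg\psi\ \to\ \mathsf H_{D_1}\mathsf X\,\mathsf K_{D_1}\cdots\mathsf K_{D_n}(\varphi\vee\psi).$$

Indeed, let $C$ make the first move of its strategy. By perfect recall, a chain of indistinguishable histories after the move extends a chain before it. Coalition $C$ made the same move along the whole chain, and at the far end its target had not yet been reached.

#### Outsiders

An *outsider* of $C$ is an agent who is not in $C$. With two outsiders, such a chain can essentially only alternate between two coalitions, and it carries little more than its length. With three outsiders, it can spell a word.

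Let $\mathcal U$ be an upward closed family of nonempty coalitions. We allow unverifiable goals for the members of $\mathcal U$ and for the empty coalition. Knowledge, one-step goals, and verifiable goals are allowed for all coalitions. Our main result is the following classification, which holds for any finite number of agents.

| Largest number of outsiders of a member of $\mathcal U$ | Set of valid formulae |
|---|---|
| at most one | decidable (Theorem 2) |
| two | recursively axiomatizable (Theorem 1) |
| three or more | $\Sigma^1_2$-complete (Theorem 3) |

In particular, the unrestricted logic is recursively axiomatizable if and only if there are at most three agents. In the last row even computable $\omega$-rules cannot give a complete system, because provability with such rules is $\Pi^1_1$. The axiomatization in the middle row comes from an enumeration algorithm and is not a finite list of schemata.

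We use the conventions of Naumov and Tao. Systems may be infinite and nondeterministic, votes are private, the domain of choices is not fixed in advance, and the empty coalition does not even know the time. The two positive results rely on these conventions. For example, fixing the size of the domain makes even the one-step logic undecidable for two agents (Theorem 5). Non-axiomatizability with three outsiders holds over every class of systems that includes the finite ones (Theorem 4).

#### Literature Review

Our language is a variant of alternating-time temporal logic (Alur, Henzinger, and Kupferman 2002) in which coalitions pool their observations. Dima, Enea, and Guelev (2010) proved model checking decidable for such a variant, with designated initial states and an empty coalition that knows the time. Jiang, Zhang, and Perrussel (2015) studied a related semantics.

The closest work is by Guelev, Dima, and Enea (2011). Using past operators, they axiomatized a fragment with epistemic objectives and a flat fragment with general objectives. Guelev (2013) reduced validity in another fragment with epistemic objectives to epistemic branching-time logic. The complete multi-step know-how logics of Fervari et al. (2017), Li and Wang (2021), and Liu and Wang (2025) also require success to be known.

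Halpern and Vardi (1989) showed that time, common knowledge, and perfect recall yield a $\Pi^1_1$-complete logic. We borrow their idea of writing configurations along chains of indistinguishable histories. Pshenitsyn (2026) showed that Strategy Logic, which quantifies over strategies explicitly, is as hard as second-order arithmetic. Our lower bound starts from a theorem of Finkel (2009).

Votes that name goals appear in Guelev (2013) and in Naumov and Tao (2018). From the latter we also take the device of giving outsiders an ineffective vote. Well-quasi-orders were used to enumerate validities by Konev, Wolter, and Zakharyaschev (2005) and by Fernández-Duque (2009), whose efficient paths are the model for Lemma 12. Bouyer, Le Roux, and Thomasset (2022) used them to obtain finite-memory strategies.

#### Outline

Section 2 defines the logic, and Section 3 reduces satisfiability to the existence of a quasimodel. Sections 4 and 5 treat two and three outsiders. Section 6 considers a fixed domain of choices.

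## 2 Syntax and Semantics

Fix a finite nonempty set $\mathcal A$ of agents. Its subsets are called coalitions. Fix also a family $\mathcal U$ of nonempty coalitions that is closed under supersets.

**Definition 1.** A *system* $(W,\{\sim_a\}_{a\in\mathcal A},V,M,\pi)$ consists of a set $W$ of states, equivalence relations $\sim_a$ on $W$, a nonempty domain of choices $V$, a mechanism $M\subseteq W\times V^{\mathcal A}\times W$, and a valuation $\pi$ of variables by subsets of $W$. All systems are assumed *regular*: every state has a successor under every profile in $V^{\mathcal A}$.

A *history* $h$ of length $|h|=n$ is a sequence $w_0,\mathbf s_1,w_1,\dots,\mathbf s_n,w_n$ with all $(w_i,\mathbf s_{i+1},w_{i+1})\in M$. A *play* is an infinite sequence of this kind. The prefix of length $i$ is denoted by $h[i]$.

Let $h\approx_a h'$ if the histories have equal length, corresponding states are $\sim_a$-related, and $a$ cast the same votes in both. Let $h\approx_C h'$ if $h\approx_a h'$ for all $a\in C$. Thus $\approx_\varnothing$ relates any two histories. A *strategy* of $C$ is a function from histories to $V^C$ that is constant on $\approx_C$-classes.

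**Definition 2.** Formulae $\varphi$ and objectives $\theta$ are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf H_C\theta,\qquad \theta::=\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf W\,\varphi .$$

The right argument of $\mathsf U$ or $\mathsf W$ is the *target*. Formula $\mathsf H_C\theta$ is *verifiable* if $\theta$ has the form $\mathsf X\varphi$ or has a target of the form $\mathsf K_C\psi$. Language $\Phi(\mathcal U)$ consists of the formulae in which each unverifiable subformula $\mathsf H_C\theta$ has $C\in\mathcal U$ or $C=\varnothing$.

Objectives have their usual meaning on infinite sequences. In particular, $\varphi\,\mathsf U\,\psi$ says that $\psi$ holds now or later and $\varphi$ holds before that. Objective $\varphi\,\mathsf W\,\psi$ also permits $\varphi$ to hold forever.

**Definition 3.** Relation $h\Vdash\varphi$ has the usual Boolean clauses, and

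1. $h\Vdash p$ if the last state of $h$ is in $\pi(p)$;
2. $h\Vdash\mathsf K_C\varphi$ if $h'\Vdash\varphi$ for all $h'\approx_Ch$;
3. $h\Vdash\mathsf H_C\theta$ if $C$ has a strategy $\sigma$, called a *witness*, such that $\theta$ holds on $\lambda[n],\lambda[n+1],\dots$ whenever $\lambda$ is a play, $\lambda[n]\approx_Ch$, and $C$ votes $\sigma(\lambda[i])$ at step $i+1$ for all $i\ge n$.

A formula is *valid* if it holds at every history of every system. The truth values of $\mathsf K_C\varphi$ and $\mathsf H_C\theta$ are constant on $\approx_C$-classes. The fragment without $\mathsf U$ and $\mathsf W$ is the logic of Naumov and Tao.

## 3 Quasimodels

Fix a formula $\chi$, and let $\Psi$ be its set of subformulae. A *type* is a set $t\subseteq\Psi$ that

- respects the Boolean connectives,
- contains $\varphi$ if it contains $\mathsf K_C\varphi$, and
- contains $\varphi$ or $\psi$ if it contains $\mathsf H_C(\varphi\,\mathsf U\,\psi)$ or $\mathsf H_C(\varphi\,\mathsf W\,\psi)$.

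Let $t\sim_Ct'$ if the two types contain the same formulae $\mathsf K_D\varphi$ and $\mathsf H_D\theta$ with $D\subseteq C$. The definitions below are relative to one class $\Theta$ of $\sim_\varnothing$, from which all types are taken.

#### Traces

A *goal* is a formula $\mathsf H_C\theta\in\Psi$ with $C\ne\varnothing$. The set $\Lambda$ of *labels* consists of the goals and two symbols, $\mathit{go}$ and $\mathit{idle}$.

A *step* is a pair $(\mathbf s,t)\in\Lambda^{\mathcal A}\times\Theta$. Its *$C$-view* consists of the labels of the members of $C$ and the $\sim_C$-class of $t$. A *trace* $x=t_0\mathbf s_1t_1\dots\mathbf s_nt_n$ is a type followed by $n\ge0$ steps, and $hd(x)=t_n$. A *stem* is a trace followed by a label profile.

For nonempty $C$, let $x\approx_Cx'$ if the first types are $\sim_C$-related and the steps have the same sequence of $C$-views. For stems, the final labels of the members of $C$ must agree too.

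**Definition 4.** Consider a goal $g$ of coalition $C$ and a stem $t_0\mathbf s_1\dots t_n\mathbf s_{n+1}$. At step $n+1$, goal $g$ is

1. *started* if $g\in t_n$ and all members of $C$ have label $g$;
2. *continued* if it is not an $\mathsf X$-goal, it is pending at step $n$, and all members of $C$ have label $\mathit{go}$;
3. *pending* if it is started or continued and its target, if it has one, is not in $t_n$.

Nothing is pending at step 0. Let $P(u)$ be the set of goals pending at the last step of stem $u$.

**Definition 5.** A trace is *safe* if, for each prefix $ut$ where $u$ is a stem,

1. $\varphi\in t$ whenever $\mathsf H_C\mathsf X\varphi\in P(u)$ or $\mathsf H_\varnothing\mathsf X\varphi\in t$;
2. $\varphi\in t$ or $\psi\in t$ whenever $P(u)$ has a goal with objective $\varphi\,\mathsf U\,\psi$ or $\varphi\,\mathsf W\,\psi$.

A step *serves* a $\mathsf U$-goal if that goal is not continued at it. It serves a formula $\mathsf H_\varnothing(\varphi\,\mathsf U\,\psi)$ if its type contains $\psi$ or omits that formula. An infinite trace is *fair* if every formula $\mathsf H_C(\varphi\,\mathsf U\,\psi)\in\Psi$ is served infinitely often.

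Let $u|S$ be stem $u$ with the final labels of all agents outside $S$ changed to $\mathit{idle}$.

**Lemma 1.**

1. If $g\in P(u)$, then $g$ is the last label other than $\mathit{go}$ of each member of its coalition.
2. $P(u|S)$ consists of the goals in $P(u)$ whose coalitions are contained in $S$.
3. If $g$ is a verifiable goal of $C$ and $u\approx_Cv$, then $g\in P(u)$ iff $g\in P(v)$.
4. Let $u$ extend a safe trace by a label profile, and let $P(u)\subseteq P(v)$. For any finite or infinite trace $z$, if $vz$ is safe, then so is $uz$, and if $vz$ is fair, then so is $uz$.

*Proof.* Item 2 is immediate, and items 1 and 3 follow from Definition 4 by induction on length. For item 4, induction along $z$ shows that each goal continued or pending in $uz$ after $u$ is also continued or pending at the corresponding step of $vz$. ⊠

#### Tests

A *branch* of a set $T$ of traces is an infinite trace all of whose finite prefixes are in $T$. A *$C$-plan* maps finite sequences of $C$-views to $\Lambda^C$. A *full plan* maps finite sequences of steps to $\Lambda^{\mathcal A}$; for such plans, the view of a step is the step itself. A branch *follows a plan from* its prefix $x$ if each label profile after $x$ agrees with the value of the plan on the views of the steps made since $x$.

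Let $I_C(x)$ be the $\approx_C$-class of $x$ if $C\ne\varnothing$, and let $I_\varnothing(x)$ be the set of traces of length zero. These sets are finite.

**Definition 6.** The *tests at* trace $x$ are the following.

1. The *progress test* uses full plans and has the single start trace $x$. It wants the fair branches.
2. For each $\mathsf H_C\theta\in\Psi\setminus hd(x)$, there is a test that uses $C$-plans and has start traces $I_C(x)$. It wants the fair branches whose types violate $\theta$, counting from the end of the start trace.

A plan *defeats* $T$ in a test if no wanted branch of $T$ follows it from a start trace. Set $T$ *passes* the test if no plan defeats it.

**Definition 7.** A *quasimodel* is a prefix-closed set $T$ of safe traces such that, for each $x\in T$,

1. if $\mathsf K_C\varphi\in\Psi\setminus hd(x)$, then $\varphi\notin hd(x')$ for some $x'\in T\cap I_C(x)$;
2. $T$ passes all tests at $x$.

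It is a quasimodel *for* $\chi$ if it has a trace of length zero that contains $\chi$.

**Lemma 2.** If $\chi$ is satisfiable, then for some $\Theta$ there is a quasimodel for $\chi$.

*Proof.* Take a system in which $\chi$ holds at some history. The formulae of $\Psi$ true at a history form a type, and all these types lie in one class $\Theta$. For each goal $g$ of a coalition $D$ and each $\approx_D$-class where $g$ holds, fix a witness.

A *labelling* of a history or play $h$ consists of a position $p$ and label profiles for all later steps. Its trace consists of these labels and the types of $h[p],h[p+1],\dots$

Goal $g$ of $D$ *runs* at step $i+1$ if, for some $j$ with $p\le j\le i$, we have $h[j]\Vdash g$ and all members of $D$ have label $g$ at step $j+1$ and label $\mathit{go}$ at steps $j+2,\dots,i+1$. It then *prescribes* to $D$ the move made at $h[i]$ by the witness for the class of $h[j]$. Position $j$ is unique, and goals running at the same step have disjoint coalitions. So prescriptions never conflict.

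Call a labelling *honest* if the actual votes obey all prescriptions. Let $T$ be the set of traces of honestly labelled histories. It is prefix-closed and contains the type of every history.

A pending goal is running, and its target has not held since it was started. Extending the history to a play that follows the witness shows that the trace is safe. Similarly, no $\mathsf U$-goal is continued forever on an honestly labelled play. The requirements on the empty coalition hold by Definition 3. Thus honestly labelled plays give fair branches of $T$.

Let $x$ be the trace of an honest labelling of $h$. If $C\ne\varnothing$ and $h'\approx_Ch$, label $h'$ by copying the labels of $C$ and making everyone else idle. Only goals of subcoalitions of $C$ run in $h'$, and they make the same prescriptions as in $h$. So this labelling is honest, and its trace is in $I_C(x)$. This gives item 1 of Definition 7 for nonempty $C$.

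For the progress test, extend $h$ forever, taking labels from the plan and votes from the prescriptions.

Next, let $h\nVdash\mathsf H_C\theta$ with $C\neq\varnothing$, and take a $C$-plan. Consider any history $k$ that has a prefix $h'\approx_Ch$. Label $h'$ as above. Label the later steps, including the step that follows $k$, by the plan, with the outsiders of $C$ idle. Let $\sigma(k)$ obey the prescriptions for that last step. Use a default vote for members without a prescription and on all other histories.

Since $\sigma(k)$ depends only on the $\approx_C$-class of $k$, function $\sigma$ is a strategy. Some play following it from a history $h'\approx_Ch$ violates $\theta$. That play is honestly labelled and gives a wanted branch that follows the plan.

Finally, if $\mathsf K_\varnothing\varphi$ or $\mathsf H_\varnothing\theta$ fails, take a refuting history or play. Start its labelling at the refuting position and use only $\mathit{idle}$. ⊠

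#### Canonical Epistemic Transition System

Let $T$ be a quasimodel. Cut the steps of each trace, from the left, into shortest nonempty blocks that serve all formulae $\mathsf H_C(\varphi\,\mathsf U\,\psi)\in\Psi$. Call these blocks *rounds*. An infinite trace is fair iff it has infinitely many rounds.

Let $R_0=\varnothing$. Let $R_{n+1}$ consist of those $x\in T$ such that, for every $\mathbf s$, some $x\mathbf st\in T$ ends a round or belongs to $R_n$. These sets increase with $n$.

**Lemma 3.** $T=\bigcup_nR_n$.

*Proof.* Suppose $x\in T$ is in no $R_n$. There are finitely many profiles, so for some $\mathbf s$ no trace $x\mathbf st\in T$ ends a round or belongs to any $R_n$. A full plan that keeps choosing such profiles defeats $T$ in the progress test at $x$. ⊠

Relation $\approx_C$ on traces need not be the intersection of the relations $\approx_a$. We repair this by secret sharing. For each nonempty $D$, number the $\approx_D$-classes of traces. *Shares* for $x$ are integers $c_{D,a}$, for $a\in D\subseteq\mathcal A$, such that $\sum_{a\in D}c_{D,a}$ is the number of the $\approx_D$-class of $x$.

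**Definition 8.** The states of the canonical system are the triples $(x,n,c)$, where $x\in R_n$ and $c$ is a family of shares for $x$.

1. Agent $a$ observes exactly her shares $c_{D,a}$.
2. The domain of choices is $\Lambda$.
3. Profile $\mathbf s$ leads from $(x,n,c)$ to every state $(x\mathbf st,n',c')$ such that $x\mathbf st$ ends a round or $n'<n$.
4. Variable $p$ holds in $(x,n,c)$ if $p\in hd(x)$.

The system is regular by Lemma 3. The traces along any play form a fair branch of $T$, because $n$ cannot decrease forever. The *trace of a history* is the trace in its last state. If $C\ne\varnothing$, then $\approx_C$-related histories have $\approx_C$-related traces, since $C$ can add up the shares $c_{C,a}$.

Given $C$, pick one member of each nonempty $D$, outside $C$ whenever possible. Shares are *$C$-standard* if all the other members of each $D$ hold 0. What $C$ observes of such shares depends only on the $\approx_C$-class of the trace.

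**Lemma 4.** Every fair branch $\beta$ of $T$ is the sequence of traces of a play. Moreover, let $C\ne\varnothing$, let history $h$ have trace $x$, and let $\beta$ have a prefix $x'\approx_Cx$. Then some history $h'\approx_Ch$ with trace $x'$ extends to a play along $\beta$ whose later shares are $C$-standard.

*Proof.* Each round is finite. So we can give the prefixes of $\beta$ numbers $n$ that start high enough in each round and count down through it. This proves the first claim.

For the second, replace each trace in $h$ by the prefix of $x'$ of the same length, and use the labels of $x'$ as votes. The members of $C$ can keep their shares. Indeed, for $D\subseteq C$ the required sum is unchanged, and for $D\not\subseteq C$ an agent outside $C$ absorbs the difference. Then continue along $\beta$ with $C$-standard shares. ⊠

**Lemma 5.** If history $h$ has trace $x$ and $\varphi\in\Psi$, then $h\Vdash\varphi$ iff $\varphi\in hd(x)$.

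*Proof.* We use induction on $\varphi$. Only the modal cases need an argument.

If $\mathsf K_C\psi\in hd(x)$, then every history $h'\approx_Ch$ ends in a type $\sim_C$-related to $hd(x)$, and that type contains $\psi$. If $\mathsf K_C\psi\notin hd(x)$, take $x'$ from Definition 7. It lies on a fair branch by the progress test. By Lemma 4, it is the trace of some $h'\approx_Ch$.

Let $g=\mathsf H_C\theta\in hd(x)$ and $C\ne\varnothing$. The members of $C$ vote $g$ at histories of length $|h|$ and $\mathit{go}$ elsewhere. From any $h'\approx_Ch$, this starts $g$ and, unless $g$ is an $\mathsf X$-goal, keeps it pending until its target appears. Then $\theta$ follows from the definition of a type, safety, and fairness. If $C=\varnothing$, then $\mathsf H_C\theta$ belongs to every type, and the same three facts apply.

Let $\mathsf H_C\theta\notin hd(x)$ and $C\ne\varnothing$, and take any strategy $\sigma$ of $C$. Consider the extensions of histories $h'\approx_Ch$ whose added shares are $C$-standard. Two of them are $\approx_C$-related if their added steps have the same $C$-views. Hence $\sigma$ induces a $C$-plan, defined arbitrarily on view sequences that do not occur. The test supplies a wanted branch, and Lemma 4 turns it into a play that follows $\sigma$ and violates $\theta$. For $C=\varnothing$, use the test and the first claim of Lemma 4. ⊠

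A union of quasimodels is a quasimodel, so each $\Theta$ has a largest one, $T^*$. Lemmas 2 and 5 give the following.

**Lemma 6.** Formula $\chi$ is satisfiable iff, for some $\Theta$, set $T^*$ is a quasimodel for $\chi$. ⊠

## 4 Two Outsiders

In this section $\chi\in\Phi(\mathcal U)$, and every member of $\mathcal U$ has at most two outsiders. We first order the stems by how much they constrain the future. We then use this order to show that every failed test has a finite refutation.

We need the following standard facts about better-quasi-orders, or *bqos* (Nash-Williams 1965; see Pequignot 2017).

- Finite quasi-orders, well-orders, and finite products of bqos are bqos.
- The downward closed subsets of a bqo, ordered by inclusion, form a bqo.
- A quasi-order is a bqo if it has a map $f$ into a bqo such that $f(p)\le f(q)$ implies $p\le q$.
- Every infinite sequence in a bqo has terms $q_i\le q_j$ with $i<j$.

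#### Simulation Lemmas

Let $T$ be a prefix-closed set of safe traces. From now on, stems have the form $x\mathbf s$ with $x\in T$.

**Definition 9.** A *simulation* is a relation $Z$ on stems such that $uZv$ implies

1. $P(u)\subseteq P(v)$;
2. for each nonempty $D$ and each $v'\approx_Dv$, there is $u'\approx_Du$ with $u'Zv'$.

Let $\le$ be the largest simulation, which is a quasi-order. Set $T$ is *saturated* if $u\le v$ and $vz\in T$ imply $uz\in T$.

Whether $u\le v$ depends only on the finitely many stems that have the length of $u$ or of $v$. It is therefore decidable with oracle $T$.

**Lemma 7.** Set $T^*$ is saturated.

*Proof.* Add to $T^*$ all traces $uz$ with $u\le v$ and $vz\in T^*$. It suffices to show that the result is a quasimodel. It is prefix-closed, and it is safe by Lemma 1. The conditions at the old traces persist.

Consider a condition of Definition 7 at a new trace $uz$ and, if it is a test, a plan. Take the trace or branch of $T^*$ that meets the same condition at $vz$. For the empty coalition it works unchanged. For the progress test, replace its prefix $v$ by $u$. For a nonempty coalition $C$, it begins with a stem $v'\approx_Cv$, which we replace by a stem $u'\approx_Cu$ with $u'\le v'$. Later types and labels are unchanged, and fairness is preserved by Lemma 1. ⊠

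**Lemma 8.** If $P(u)\subseteq P(v)$ and all goals in $P(u)$ are verifiable, then $u\le v$.

*Proof.* Such pairs form a simulation. Answer $v'\approx_Dv$ with $u|D$, and apply items 2 and 3 of Lemma 1. ⊠

Let $g$ be an unverifiable goal whose coalition $S$ has exactly two outsiders, $a$ and $b$. Call stem $u$ *$g$-free* if $g\notin P(u)$. Form a bipartite multigraph whose vertices are the $\approx_{S\cup\{a\}}$-classes and the $\approx_{S\cup\{b\}}$-classes of stems. Each stem is an edge joining its two classes.

Let $\delta_{g,a}(u)\in\mathbb N\cup\{\infty\}$ be the distance from the $\approx_{S\cup\{a\}}$-class of $u$ to the nearest vertex that contains a $g$-free stem. Define $\delta_{g,b}$ symmetrically.

**Definition 10.** Let $u\le_0v$ if $P(u)=P(v)$ and $\delta(u)\le\delta(v)$ for each of these distance functions $\delta$. Let $u\le_{k+1}v$ if $u\le_0v$ and, for each nonempty $D$ and each $v'\approx_Dv$, some $u'\approx_Du$ has $u'\le_kv'$.

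These quasi-orders shrink as $k$ grows.

**Lemma 9.** If $S$ has at least two outsiders and $u_0\le_1v_0$, then $u_0|S\le v_0$.

*Proof.* By Lemma 8, we may assume that $P(u_0|S)$ contains an unverifiable goal $g$. The coalition of $g$ has at most two outsiders. So it equals $S$, and it has exactly two outsiders, $a$ and $b$. By Lemma 1, $P(u|S)\subseteq\{g\}$ for all $u\approx_Su_0$. Below we omit $g$ from the notation.

Let $Z$ consist of the pairs $(u|S,v)$ such that $u\approx_Su_0$ and

- (i) if $v$ is free, then so is $u$;
- (ii) for $D\in\{S,\mathcal A\}$, if the $\approx_D$-class of $v$ has a free stem, then so does that of $u$;
- (iii) $\delta_a(u)\le\delta_a(v)$ and $\delta_b(u)\le\delta_b(v)$.

Pair $(u_0|S,v_0)$ is in $Z$. We show that the union of $Z$ and $\le$ is a simulation. Condition (i) gives $P(u|S)\subseteq P(v)$.

Let $v'\approx_Dv$. If $S\not\subseteq D$, answer with $u|(S\cap D)$. It has no pending goals, so Lemma 8 applies. If $S\subseteq D$, it suffices to find $u'\approx_Du$ such that $u'$ and $v'$ satisfy (i)–(iii), and to answer with $u'|S$.

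If the $\approx_D$-class of $u$ has a free stem, take it as $u'$. Otherwise, by (ii) or (iii), the class of $v$ has none either. Then (i) and (ii) hold for every choice of $u'$, and only (iii) remains.

- If $D=\mathcal A$, then $v'$ has the same distances as $v$. Take $u'=u$.
- If $D=S$, then both distances of $v'$ are infinite. Take $u'=u$.
- If $D=S\cup\{a\}$, then $\delta_a$ is constant on both classes, and $\delta_b(v')\ge\delta_a(v)-1\ge\delta_a(u)-1$. If $\delta_a(u)=\infty$, take $u'=u$. Otherwise let $u'$ be the first edge of a shortest path that defines $\delta_a(u)$, so that $\delta_b(u')=\delta_a(u)-1$.

The case $D=S\cup\{b\}$ is symmetric. ⊠

**Lemma 10.** If $u\le_7v$, then $u\le v$. Consequently, $\le$ is a bqo.

*Proof.* Say that $k$ *suffices* for $S$ if $u\le_kv$ always implies $u|S\le v$. By Lemmas 8 and 9, number 1 suffices if $S$ is empty or has at least two outsiders.

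Let a nonempty $S$ have at most one outsider, and let $k$ suffice for all its proper subsets. We claim that $k+3$ suffices for $S$. Let $Z$ consist of the pairs $(u|S,v)$ such that

- (i) $u\le_{k+1}v$;
- (ii) each $v'\approx_{\mathcal A}v$ has some $u'\approx_{\mathcal A}u$ with $u'\le_{k+1}v'$;
- (iii) each $v'\approx_Sv$ has some $u'\approx_Su$ with $u'\le_{k+2}v'$.

These conditions follow from $u\le_{k+3}v$, and (i) gives $P(u|S)\subseteq P(v)$. Let $v'\approx_Dv$.

- If $S\not\subseteq D$, then (i) gives $u'\approx_Du$ with $u'\le_kv'$. Stem $u'|(S\cap D)$ is $\approx_D$-related to $u|S$, and $u'|(S\cap D)\le v'$.
- If $D=\mathcal A$, take $u'$ from (ii). The classes mentioned in (ii) and (iii) do not change, so $(u'|S,v')\in Z$.
- If $D=S$, take $u'$ from (iii). Then $u'\le_{k+2}v'$ gives (i) and (ii), while (iii) persists.

There are no other cases, so the claim holds. Thus 4 suffices with one outsider, and 7 suffices for $\mathcal A$.

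Relation $\le_0$ is induced by a finite product of a finite set and copies of $\omega+1$, so it is a bqo. Let $N_D(u)$ be the set of stems that are not $\le_k$-above any member of the $\approx_D$-class of $u$. This set is downward closed under $\le_k$. Moreover, $u\le_{k+1}v$ iff $u\le_0v$ and $N_D(u)\subseteq N_D(v)$ for all nonempty $D$. By induction, every $\le_k$ is a bqo, and therefore so is $\le$. ⊠

#### Finite Refutation Lemmas

Let $T$ be saturated. For its traces, put $x\le y$ if $x=y$, or if $x=ut$ and $y=vt$ with $u\le v$. This is again a bqo. Let $T_x$ be the set of step sequences $z$ with $xz\in T$. By saturation,

$$x\le y\quad\text{implies}\quad T_x\supseteq T_y.\tag{1}$$

Fix a test. Pending goals can be tracked with finite memory, fairness is a conjunction of Büchi conditions, and the violation of an objective is a safety or reachability condition. Hence we can compute a deterministic Büchi automaton over steps that recognizes the wanted continuations. It has a finite state set $Q$ and an initial state $q_x$ for each start trace $x$.

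Present a plan as a machine that reads views and has a possibly infinite set of memory states. A *position* is a triple $(\mu,y,q)$, where $\mu$ is a memory state, $y\in T$, and $q\in Q$. A *move* extends $y$ within $T$ by a step whose labels agree with the output at $\mu$, and updates $\mu$ and $q$. It is *accepting* if the new automaton state is accepting.

A position is *good* if some path from it has infinitely many accepting moves. The plan defeats $T$ iff none of the finitely many initial positions $(\mu_0,x,q_x)$, for start traces $x\in T$, is good.

**Lemma 11.** If some plan defeats $T$, then a plan with finite memory does.

*Proof.* Let $\sigma$ defeat $T$, and use the sequence $o$ of past views as its memory. Give good positions rank $\omega_1$. For any other position $p$, define a countable ordinal by well-founded recursion:

$$\operatorname{rk}(p)=\sup\{\operatorname{rk}(p')+1 : \text{some path from $p$ to $p'$ has an accepting move}\}.$$

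No move increases the rank, and an accepting move decreases a countable rank. If $T_y\supseteq T_{y'}$, then every path from $(o,y',q)$ can be copied from $(o,y,q)$, and the inclusion persists along it. So $\operatorname{rk}(o,y,q)\ge\operatorname{rk}(o,y',q)$. By (1), the set

$$E_o=\{(y,q,\alpha):\alpha\le\operatorname{rk}(o,y,q)\}$$

is downward closed in the bqo $T\times Q\times(\omega_1+1)$, where $Q$ is ordered by equality.

Let $N$ be the set of view sequences that have no two prefixes $o_1,o_2$ with $|o_1|<|o_2|$ and $E_{o_1}\subseteq E_{o_2}$. It is a finitely branching tree without an infinite branch, so it is finite.

Define a plan with memory set $N$, starting from the empty sequence. In state $o$ it outputs $\sigma(o)$. On reading view $\gamma$, it moves to $o\gamma$ if that sequence is in $N$. Otherwise it moves to a prefix $o_1$ of $o$ with $E_{o_1}\subseteq E_{o\gamma}$.

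Replacing $o\gamma$ by $o_1$ does not increase the rank of any position. Along a path of the new plan, the rank thus starts countable, never increases, and decreases at each accepting move. So there are only finitely many accepting moves. ⊠

**Lemma 12.** There is an algorithm that, given a saturated $T$ as an oracle and a test, halts iff $T$ fails the test.

*Proof.* By Lemma 11, it suffices to try all finite-memory plans in parallel. Fix one. Call a path *efficient* if it has no position $(\mu,y,q)$ followed later by a position $(\mu,y',q)$ with $y\le y'$ and no accepting move in between.

An infinite efficient path has infinitely many accepting moves, because $\le$ is a bqo.

Conversely, from a good position take a shortest path that ends with an accepting move into a good position. This path is efficient. Otherwise, by (1), its part after $(\mu,y',q)$ could be copied from $(\mu,y,q)$, giving a shorter such path. Concatenating these paths gives an infinite efficient path.

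By König's lemma, the plan defeats $T$ iff there are finitely many efficient paths from the initial positions. The algorithm generates these paths level by level and halts when a level is empty. ⊠

#### Two Outsiders: Final Steps

**Theorem 1.** If every member of $\mathcal U$ has at most two outsiders, then the set of valid formulae of $\Phi(\mathcal U)$ is recursively enumerable, and hence recursively axiomatizable.

*Proof.* Given $\chi$, $\Theta$, and an arbitrary set $T$ of traces as an oracle, halt if $T$ has no trace of length zero that contains $\chi$. Otherwise search for a violation of prefix closure, safety, saturation, or item 1 of Definition 7. In parallel, run Lemma 12 on all tests at all traces of $T$. This procedure halts iff $T$ is not a saturated quasimodel for $\chi$.

By Lemmas 6 and 7, $\chi$ is unsatisfiable iff the procedure halts for every $\Theta$ and every oracle. By König's lemma, it then halts within a time bound independent of the oracle, and such a bound can be found by search. So unsatisfiability is recursively enumerable. A decidable set of axioms exists by Craig (1953). ⊠

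**Theorem 2.** If every member of $\mathcal U$ has at most one outsider, then validity in $\Phi(\mathcal U)$ is decidable.

*Proof.* Now Definition 10 involves no distances. By induction on $k$, each $\le_k$ has a computably bounded number of equivalence classes. By Lemmas 7 and 10, the number of distinct sets $T^*_x$ is computably bounded as well. Thus $T^*$ is accepted by a deterministic finite automaton of computably bounded size. It remains to decide whether a given automaton accepts a quasimodel for $\chi$.

Prefix closure and safety are decidable for a regular set $T$. Summarize a trace by its automaton state, its last type, and the goals pending at its last step. The conditions of Definition 7 at $x$ depend only on the summary of $x$ and on the sets of summaries of the traces in each $T\cap I_C(x)$. A subset construction lists the finitely many values of these data.

For each value, item 1 can be read off directly. For each test, the view sequences of wanted continuations form an $\omega$-regular set, being a projection of one. A plan defeats $T$ iff all view sequences consistent with it avoid this set. This is a game with finite alphabets and an $\omega$-regular winning condition, and its winner is computable (Büchi and Landweber 1969). ⊠

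## 5 Three Outsiders

Suppose that a member of $\mathcal U$ has three distinct outsiders $a,b,d$. Put $C=\mathcal A\setminus\{a,b,d\}$. By upward closure, both $C$ and $C\cup\{d\}$ are in $\mathcal U$.

We reduce from the following problem, which is $\Pi^1_2$-complete (Finkel 2009, Theorem 3.9). Given a nondeterministic one-counter Büchi automaton with zero tests that reads one letter per transition, does it accept every infinite word over its alphabet $\Omega$?

#### Row Machines

A *row machine* has finitely many tiles. Each tile $\tau$ has two symbols, $old(\tau)$ and $new(\tau)$, and a set of permitted right neighbors. Some tiles are *first* tiles. Each of these has a letter in $\Omega\cup\{\#\}$ and may be *accepting*.

A *row* is an infinite sequence of tiles that respects the neighbor relation and starts with a first tile, whose letter it inherits. A *run* on $\alpha_1\alpha_2\dots$ is a sequence of rows with letters $\#,\alpha_1,\alpha_2,\dots$ in which the old symbols of each row are the new symbols of the previous row. It is *accepting* if infinitely many of its rows start with accepting tiles.

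We require that exactly one row has letter $\#$, that each finite run can be extended for every letter of $\Omega$, and that the added row is determined by the run and its own first tile.

A one-counter automaton gives a row machine with the same language. Add a rejecting sink, and write configuration $(q,n)$ as $q1^n0^\omega$. Each transition from $q$ to $q'$ gets its own tiles, written $old/new$. Its first tile $q/q'$ is accepting if $q'$ is, and is followed by this pattern:

| Transition | Pattern |
|---|---|
| counter zero, unchanged | $(0/0)^\omega$ |
| counter zero, incremented | $(0/1)(0/0)^\omega$ |
| counter positive, unchanged | $(1/1)^+(0/0)^\omega$ |
| counter positive, incremented | $(1/1)^+(0/1)(0/0)^\omega$ |
| counter decremented | $(1/1)^*(1/0)(0/0)^\omega$ |

Permit exactly the adjacent pairs that occur in these rows. The only other rows this allows end in $(1/1)^\omega$, and they occur in no run. Two more tiles form the row with letter $\#$, which writes the initial configuration.

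#### The Formula

For $i\in\{a,b,d\}$, write $\Box_i$ for $\mathsf K_{\mathcal A\setminus\{i\}}$ and $\Diamond_i$ for its dual. A *color* is a pair of a parity in $\{0,1\}$ and a symbol. Give the colors $\kappa$ distinct words $w_\kappa$ over $\{a,b,d\}$ that have equal length, begin with $d$, and have no two equal adjacent letters. If $w_\kappa=i_1\dots i_l$, then $\Diamond_\kappa$ abbreviates $\Diamond_{i_1}\cdots\Diamond_{i_l}$.

We use the tiles, the letters, and $\mathit{main},\mathit{odd},\mathit{alive},\mathit{in},\mathit{out},e$ as variables. Put $par_0=\neg\mathit{odd}$ and $par_1=\mathit{odd}$. Let $\mathit{next}_\tau$, $\mathit{first}_\ell$, and $\mathit{acc}$ be the disjunctions of the right neighbors of $\tau$, the first tiles with letter $\ell$, and the accepting tiles.

Let $\rho$ be the conjunction of the following rules, for all tiles $\tau$, letters $\ell\in\Omega\cup\{\#\}$, parities $j$, and literals $\eta\in\{e,\neg e\}$:

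1. $\mathit{main}\to\Box_a\mathit{main}\wedge\Box_b\mathit{main}\wedge$ "exactly one tile holds";
2. $\mathit{alive}\wedge\ell\to\mathit{main}\wedge par_0\wedge\mathit{first}_\ell$;
3. $\mathit{main}\wedge\tau\wedge par_0\to\Diamond_a\,par_1\wedge\Box_a(par_1\to\mathit{next}_\tau)$;
4. $\mathit{main}\wedge\tau\wedge par_1\to\Diamond_b\,par_0\wedge\Box_b(par_0\to\mathit{next}_\tau)$;
5. $\mathit{main}\wedge\tau\wedge par_j\to\Diamond_{(j,old(\tau))}\mathit{in}\wedge\bigwedge_{\kappa\ne(j,new(\tau))}\neg\Diamond_\kappa\mathit{out}$;
6. $\eta\to\mathsf K_C\eta\wedge\mathsf H_C\big(\eta\ \mathsf U\ ((\eta\wedge\mathit{out})\vee(\neg\eta\wedge\neg\mathit{in}))\big)$;
7. $\eta\to\mathsf H_d\mathsf X(\neg\eta\wedge\ell)$, for $\ell\ne\#$.

Rule 6 carries one bit across a step, and rule 5 turns this bit into a color. Rule 7 lets agent $d$ advance the clock and choose the input. Define

$$\chi=\mathsf K_\varnothing\rho\ \wedge\ \mathsf H_\varnothing\big(\top\,\mathsf U\,(\mathit{acc}\vee\neg\mathit{alive})\big)\ \wedge\ \mathsf K_C(e\wedge\#)\ \wedge\ \neg\mathsf H_{C\cup\{d\}}(\top\,\mathsf U\,\neg\mathit{alive}).$$

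This formula belongs to $\Phi(\mathcal U)$.

**Lemma 13.** If $\chi$ is satisfiable, then the machine accepts every word.

*Proof.* Let $h\Vdash\chi$, and take a word $\alpha_1\alpha_2\dots$ Put $\alpha_0=\#$. Let $\eta_i$ be $e$ for even $i$ and $\neg e$ for odd $i$. For each goal in rules 6 and 7, fix a witness on each indistinguishability class of its coalition where the goal holds.

Define a strategy of $C\cup\{d\}$ as follows. At a history of length $|h|+i$, coalition $C$ moves according to the witness for the current class and rule 6 with $\eta_i$. Agent $d$ does the same for rule 7 with $\eta_i$ and $\alpha_{i+1}$. Default votes are used where this is undefined.

By the last conjunct of $\chi$, some play follows this strategy through histories $h_0,h_1,\dots$ that all satisfy $\mathit{alive}$, where $h_0\approx_{C\cup\{d\}}h$. By induction, $h_i\Vdash\eta_i\wedge\alpha_i$. By rule 2, $h_i$ satisfies $\mathit{main}\wedge par_0$ and has a first tile $\tau_i$ with letter $\alpha_i$. By the second conjunct of $\chi$, infinitely many $\tau_i$ are accepting.

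Let $k^-$ be history $k$ without its last step. We claim that

$$k\approx_Ch_{i+1}\ \text{ and }\ k\Vdash\Diamond_\kappa\mathit{in}\quad\text{imply}\quad k^-\Vdash\Diamond_\kappa\mathit{out}.\tag{2}$$

The coalitions in $\Diamond_\kappa$ all contain $C$, and removing last steps preserves their relations. So it suffices to prove (2) without $\Diamond_\kappa$.

Rule 6 gives $k^-\Vdash\eta_i$ and $k\Vdash\neg\eta_i$. The last vote of $C$ in $k$ is the move of its witness at $k^-$, so $k$ extends to a play that follows this witness from $k^-$. If $k\Vdash\mathit{in}$, then both arguments of $\mathsf U$ in rule 6 fail at $k$. The target must therefore hold at $k^-$, which means that $k^-\Vdash\mathit{out}$. This proves (2).

Fix $n$. Rules 1, 3, and 4 give a chain

$$h_n=k_0\approx_{\mathcal A\setminus\{a\}}k_1\approx_{\mathcal A\setminus\{b\}}k_2\approx_{\mathcal A\setminus\{a\}}\cdots$$

in which $k_j$ has the parity of $j$. For $i\le n$, put $k^i_j=k_j[\,|h|+i\,]$. For fixed $i$, these prefixes form a chain along the same relations that starts at $h_i$. By rule 1, each of them satisfies $\mathit{main}$ and has a unique tile $\tau^i_j$.

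By rule 5 and (2), history $k^i_j$ has the same parity as $k^{i+1}_j$, and $new(\tau^i_j)=old(\tau^{i+1}_j)$. By rules 3 and 4, each sequence $\tau^i_0\tau^i_1\dots$ is then a row. These rows form a finite run with first tiles $\tau_0,\dots,\tau_n$.

A finite run is determined by its first tiles. So the runs obtained for different $n$ extend one another, and their union is an accepting run on the given word. ⊠

**Lemma 14.** If the machine accepts every word, then $\chi$ is satisfiable.

*Proof.* Let $\nu_j$ be the prefix of $abab\dots$ of length $j$. Let $G$ be the tree of all prefixes of the words $\nu_jw_\kappa$, where the edge from $\nu$ to $\nu i$ has label $i$. Adjacent edges have different labels.

A state is a tuple $(r,\nu,\varepsilon,n)$. Here $r=r_0r_1\dots$ is a row that occurs in some run, $\nu\in G$, bit $\varepsilon$ is the truth value of $e$, and $n\in\mathbb N$. The letter of $r$ is true in this state. The other variables are true exactly as follows:

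- $\mathit{main}$ and tile $r_j$ if $\nu=\nu_j$, and also $\mathit{odd}$ if this $j$ is odd;
- $\mathit{in}$ if $\nu=\nu_jw_{(j\bmod2,\,old(r_j))}$ for some $j$;
- $\mathit{out}$ if $\nu=\nu_jw_{(j\bmod2,\,new(r_j))}$ for some $j$;
- $\mathit{alive}$ if $\nu=\nu_0$ and $n>0$.

All agents observe $\varepsilon$ and the letter of $r$. Agents $a$ and $b$ also observe $r$. Each $i\in\{a,b,d\}$ observes the connected component of $\nu$ after the edges labelled $i$ are deleted. Nobody observes $n$.

The domain of choices is $\Omega$. A transition keeps $\nu$, flips $\varepsilon$, and moves to any row that can follow $r$ and has the letter voted by $d$. If $r_0$ is accepting, the new value of $n$ is arbitrary. Otherwise it is $\max(n-1,0)$. This system is regular.

Histories indistinguishable to $\mathcal A\setminus\{i\}$ end with the same row, and their nodes are equal or joined by an edge labelled $i$. Conversely, moving a whole history across such an edge gives an indistinguishable history. Rules 1–4 follow from this and the valuation.

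For rule 5, note that the distance from $\nu_j$ to $\nu_{j'}w_{\kappa'}$ is $|j-j'|+|w_{\kappa'}|$. So $\Diamond_\kappa$ leads from the first node to the second iff $j'=j$ and $\kappa'=\kappa$. Rule 6 holds with any strategy, since $\mathit{in}$ is true after a step iff $\mathit{out}$ was true before it. Rule 7 holds by voting $\ell$. The countdown $n$ ensures the second conjunct of $\chi$.

Let $h$ consist of one state in which the row has letter $\#$, the node is $\nu_0$, and $e$ is true. The third conjunct of $\chi$ holds at $h$.

On plays from such states, coalition $C\cup\{d\}$ learns nothing beyond the time and its own votes. So any of its strategies produces a single word. Take an accepting run on this word. Choose the initial value of $n$, and its value after each accepting row, larger than the distance to the next accepting row. The resulting play starts from a history indistinguishable from $h$, follows the strategy, and always satisfies $\mathit{alive}$. This gives the last conjunct. ⊠

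#### Three Outsiders: Final Steps

**Theorem 3.** If some member of the upward closed family $\mathcal U$ has at least three outsiders, then validity in $\Phi(\mathcal U)$ is $\Sigma^1_2$-complete.

*Proof.* Hardness follows from Lemmas 13 and 14 and Finkel's theorem. For the upper bound, by Lemma 6 it suffices to show that "$x\notin T^*$" is $\Sigma^1_2$, uniformly in the formula and $\Theta$.

For a set $T$ of traces, let $F(T)$ be the set of safe traces whose prefixes are all in $T$ and at which both conditions of Definition 7 hold in $T$. Operator $F$ is monotone, and $T^*$ is its greatest fixed point. Statement "$y\notin F(T)$" is $\Sigma^1_2$ in $T$, since failing a test means that there is a plan that no wanted branch follows.

We claim that $x\notin T^*$ iff $x$ belongs to some well-ordered set $N$ of traces such that

$$y\notin F(\{z: z\text{ does not precede }y\text{ in }N\})\quad\text{for all }y\in N.$$

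If $x\notin T^*$, iterate $F$ transfinitely from the set of all traces. Order the removed traces by their stage of removal, and within a stage by a fixed enumeration. Monotonicity gives the displayed condition. Conversely, a least element of $N\cap T^*$ would contradict $T^*=F(T^*)$ and monotonicity.

Being a well-order is $\Pi^1_1$. Class $\Sigma^1_2$ is closed under conjunction, number quantifiers, and existential set quantifiers. So the whole condition is $\Sigma^1_2$. ⊠

**Theorem 4.** Under the assumption of Theorem 3, validity in $\Phi(\mathcal U)$ is not recursively enumerable over any class of systems that contains all finite systems.

*Proof.* Take a deterministic Turing machine that starts on a blank one-way tape. Assume that, if it halts, it does so on the leftmost cell and then repeats its configuration.

It gives a row machine with a one-letter alphabet. A tile is a window of three cells of a configuration, its old and new symbols are the present and next contents of the middle cell, and neighboring windows overlap. First tiles are the windows centered on the leftmost cell, and they are accepting if they show the halting state. Separate tiles write the initial configuration.

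If the Turing machine does not halt, then $\chi$ is unsatisfiable by Lemma 13. If it halts, then the only run has finitely many distinct rows, all accepting from some point on. The proof of Lemma 14 then needs only boundedly many values of $n$.

It remains to make $G$ finite. Choose an odd $J$ such that all these rows consist of the blank window from position $J-2$ on, apart from the row with letter $\#$, which repeats its own blank tile there. Keep only the prefixes of the words $\nu_jw_\kappa$ with $j\le J$, and add an edge labelled $b$ between $\nu_J$ and $\nu_{J-1}$. Define observations by connected components, as before.

The new edge joins nodes that $d$ already could not distinguish. For agent $a$, it merges the component of $\nu_J$ with that of $\nu_{J-2}$ and $\nu_{J-1}$. To keep $\nu_J$ and $\nu_{J-1}$ apart for coalition $\mathcal A\setminus\{d\}$ we would need a longer cycle, so we use one instead. Choose $J$ so that the rows are constant from position $J-6$ on, and let the added edge join $\nu_J$ to $\nu_{J-5}$ rather than to $\nu_{J-1}$.

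With this choice, the classes of $\Box_a$ and $\Box_d$ are the same as in the tree. The only new class of $\Box_b$ is $\{\nu_{J-6},\nu_{J-5},\nu_J\}$. Its only even node is $\nu_{J-5}$, and its three nodes carry the same blank tile. Thus rules 1, 3, and 4 hold. Rule 5 holds because the paths attached to other main nodes are still too far away. The rest of the proof of Lemma 14 is unchanged, so $\chi$ has a finite model.

Therefore $\neg\chi$ is valid over the class iff the Turing machine does not halt. ⊠

## 6 Fixed Domain of Choices

The canonical system has a separate vote for every goal. The next theorem shows that this freedom is needed even for the one-step logic.

**Theorem 5.** Let there be at least two agents, and fix an integer $k\ge1$. Over systems with $|V|=k$, satisfiability of formulae without $\mathsf U$ and $\mathsf W$ is undecidable.

*Proof.* It is undecidable whether a finite set of Wang tiles can tile $\mathbb N\times\mathbb N$ (Berger 1966). Use variables $p_1,\dots,p_k$ and variables $(\tau,i)$ for tiles $\tau$ and $i\in\mathbb Z_3$. Let $c_i$ say that the second component is $i$. Let $\mathit{right}_\tau$ and $\mathit{up}_\tau$ say that the tile may stand to the right of $\tau$ and above $\tau$, respectively.

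Under $\mathsf K_\varnothing$, assert that exactly one $(\tau,i)$ holds, that at most one $p_j$ holds, and that

$$(\tau,i)\to\neg\mathsf K_a\mathsf K_b\neg c_{i+1}\wedge\mathsf K_a\mathsf K_b(c_{i+1}\to\mathit{right}_\tau)\wedge\bigwedge_{j\le k}\mathsf H_a\mathsf X(p_j\wedge c_i\wedge\mathit{up}_\tau).$$

In a model, the $k$ witnesses use distinct votes and so exhaust $V$. Hence every one-step extension of a history satisfying $(\tau,i)$ satisfies $c_i\wedge\mathit{up}_\tau$.

From a history of length $n$, build an infinite sequence of histories linked by $\approx_a$ followed by $\approx_b$, with $i$ increasing by one at each link. Their prefixes are linked in the same way and have the same values of $i$. So their tiles cover a strip of height $n+1$ correctly. By compactness, the quadrant can be tiled.

Conversely, given a tiling, take states $(x,y,j)\in\mathbb N^2\times\{1,\dots,k\}$. Such a state satisfies $p_j$ and $(\tau,\lfloor x/2\rfloor\bmod3)$, where $\tau$ is the tile at $(\lfloor x/2\rfloor,y)$. Agent $a$ observes $(\lfloor x/2\rfloor,y)$, agent $b$ observes $(\lceil x/2\rceil,y)$, and other agents observe nothing. A transition keeps $x$, increments $y$, and sets $j$ to the vote of $a$. All the assertions hold in this system. ⊠

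## 7 Conclusion

We have determined when multi-step coalition know-how with perfect recall is recursively axiomatizable over regular epistemic transition systems. For upward closed families of coalitions with unverifiable goals, this happens exactly when none of them has more than two outsiders. Otherwise validity is $\Sigma^1_2$-complete. For two outsiders, we do not know whether the logic is decidable or whether it has a finite schematic axiomatization.
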